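# A Short Proof of Robust Transfer in Tiered RL

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Tiered Reinforcement Learning, a target task is learned alongside one or more source tasks and may copy their actions. The main theorem of Huang and He says that, under Optimal Value Dominance, their algorithm has logarithmic regret to which the benefitable state-action pairs contribute only a constant. We give a short, self-contained proof for the same algorithm under the same assumptions. The sources are handled by one telescoping sum over their own data, and the target by one self-bounding inequality. A brief addition proves the theorem for multiple sources. We also correct the leading factor. The printed factor $SH$ should be $B_1^2$, where $B_1$ is the scale of the bonus. An admissible bonus makes this $O(H^2)$, which gives the printed bound when $H=O(S)$. When $H\gg S$, no algorithm attains the printed bound.

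## 1 Introduction

When related tasks are learned at the same time, exploration may be much more costly in one of them than in the others. Tiered RL [2] models this with a low-tier source task and a high-tier target task that run in parallel. The source keeps its usual regret guarantee, and the target uses the source's data to explore less.

Huang and He [1] studied this model when the tasks may differ by an unknown amount. Their main result [1, Thm. 4.2] states that, up to terms independent of the number of episodes $K$,

$$
\mathrm{Regret}_K=O\Big(SH\sum_{x\notin\mathcal C}\Big(\frac H\Delta\wedge\frac1{\mathrm{gap}(x)}\Big)\log(SAHK)\Big).\tag{1}
$$

Here $\Delta$ is the minimal gap and $\mathcal C$ is the set of benefitable state-action pairs. Their Thm. 5.2 extends this to several sources. The proof of (1) passes through about ten auxiliary results. It also proceeds in two rounds, since a coarse regret bound is needed before the final one can be derived. This raises a question: **does the result follow from a direct count of the visits that the algorithm actually makes?** We show that it does.

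**Our first contribution** is to settle the statement (Sec. 3). The factor $SH$ in (1) comes from a dropped square, and (1) is false as printed. The correct factor is $B_1^2$, and no algorithm can do better than order $H^2$. The algorithm, the assumptions, the set $\mathcal C$ and the dependence on the gaps need no change.

**Our second and main contribution** is a short proof of the theorem (Sec. 4 and Appx. B). It consists of four lemmas and one summation. Its only concentration tool is Ville's inequality.

| Step | Proof in [1] | Proof here |
|---|---|---|
| Accuracy of the source | Two-sided occupancy estimates, then a split into rare and frequent states | One telescoping sum over the dataset |
| Regret of one episode | Surpluses and an auxiliary clipped value function | Stop at the first mistake |
| Sum over episodes | Concentration of each count, a warm-up time for each pair, and an integral | Sum over actual visits |
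| Pairs visited by the optimal policy | A coarse regret bound, Azuma's inequality, and a second round | One self-bounding inequality |

**Our third contribution** is to obtain the multi-source theorem from the same inequality (Sec. 5 and Appx. C). We do not treat the separate bandit algorithms of [1].

### 1.1 Closely Related Work

The closest work is [1], and we know of no other proof of its theorem. The algorithm is theirs. So are three arguments that we keep and reprove: the $1/H$ correction restores optimism, a similar source passes the test, and the selection rule retains a correct action. The comparison (6) between occupancy and regret is from [2, Thm. 4.7].

Gap-dependent analysis by clipping is due to Simchowitz and Jamieson [3]. Stopping at the first mistake is due to Dann, Marinov, Mohri and Zimmert [4, Prop. 3.3], and Lem. B.4 adapts their argument. They also remove the pairs visited by a unique optimal policy from the leading term. Charging a confidence width minus a share of the gap resembles the reverse amortization of [5]. Self-bounding inequalities are familiar from [6, 7], and the supermartingale estimate follows [8, Lem. F.4].

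Pessimistic value iteration is usually analyzed along the optimal policy in the true model [9]. We analyze it along the data in the empirical model. This step and the self-bounding treatment of the last charged episode are our additions. The lower bound for general algorithms is a standard change of measure [10, 11], with the horizon amplifying the noise as in [3].

## 2 Preliminary and Problem Formulation

**Tiered Episodic Tabular RL.** There is one target task $M_{\rm Hi}$ and there are $W\ge1$ source tasks. They share a horizon $H$, a set of $A\ge2$ actions, an initial state $s_1$, and layers $\mathcal S_1,\dots,\mathcal S_{H+1}$. The layers are disjoint copies of a set of $S$ states, so a state determines its step. A *pair* is $x=(s,a)$ with $s$ in one of the first $H$ layers.

Each task has its own unknown transitions $P$ and known deterministic rewards $r\in[0,1]$. All value functions vanish on $\mathcal S_{H+1}$. We write $d^\pi$ for the probability that $\pi$ visits a state or pair, and $Pf(x)=\sum_{s'}P(s'|x)f(s')$. A star refers to the optimal policy. A subscript $w$ refers to source $w$, and symbols without it refer to the target unless stated otherwise.

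**Gap-Dependent Setting.** Let $\mathrm{gap}(s,a)=V^*(s)-Q^*(s,a)$. A *mistake* is a pair with positive gap, and $\Delta$ is the smallest positive gap over all tasks. Put $g(x)=\max\{\mathrm{gap}(x),\Delta/H\}$, so that the summand in (1) is $1/g(x)$.

**Performance Measure.** Unrolling the Bellman equation gives

$$
(V^*-V^\pi)(s)=\mathbb E_\pi\Big[\sum_{i=h}^H\mathrm{gap}(x_i)\,\Big|\,s_h=s\Big],\qquad s\in\mathcal S_h.\tag{2}
$$

Let $\mathrm{reg}(\pi)=(V^*-V^\pi)(s_1)$. If $\pi^j$ is played in episode $j$, let $\rho_k=\sum_{j\le k}\mathrm{reg}(\pi^j)$ and $\mathrm{Regret}_K=\mathbb E\rho_K$.

### 2.1 Assumptions and Transferable States

The assumptions are those of [1].

**Assumption 1.** In every task, each state has exactly one optimal action. (The last step then shows that $\Delta\le1$.)

**Assumption 2 (Optimal Value Dominance).** $V_w^*(s)\ge V^*(s)-\frac{\Delta}{2(H+1)}$ whenever $d_w^*(s)>0$.

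**Assumption 3.** The learner knows some $\tilde\Delta\in[0,\Delta]$.

Fix $\varepsilon=\frac{\tilde\Delta}{4(H+1)}$, $\lambda>0$ and $\alpha>2$.

**Definition 2.1.** A state $s$ is *transferable from $w$* if $d_w^*(s)\ge\lambda$, $\pi_w^*(s)=\pi^*(s)$ and $V_w^*(s)\le V^*(s)+\varepsilon$. When $W>1$ we also require $d^*(s)>0$, as in [1].

**Definition 2.2.** A pair is *blocked* if every possible target trajectory through it makes a mistake at a transferable state, either at that pair or earlier. Let $\mathcal C^*=\{x:d^*(x)>0\}$. The set $\mathcal C$ consists of $\mathcal C^*$ and the blocked pairs.

This set contains all three classes of benefitable pairs in [1].

### 2.2 The Algorithm and Its Conditions

An algorithm $\mathrm{Alg}^{\rm Lo}$ plays the sources. In episode $k$, the first $k-1$ trajectories of each task give counts $N^k$, empirical transitions $\hat P^k$ (zero at unvisited pairs), and bonuses $b^k$. We omit $k$ when it is clear.

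**Algorithm 1** ([1, Algs. 2 and 7]). In episode $k$, perform these steps for the states $s\in\mathcal S_h$, for $h=H,\dots,1$. Then play $\pi^k=\pi$ in the target.

1. For each source, set $\underline Q_w=\max\{0,r_w+\hat P_w\underline V_w-b_w\}$. Let $\underline V_w(s)=\max_a\underline Q_w(s,a)$, with maximizer $\underline\pi_w(s)$.
2. For the target, set $\underline Q=\max\{0,r+\hat P\underline V-b\}$ and $\tilde Q=\min\{H,r+\hat P\tilde V+b\}$.
3. Source $w$ *recommends* its most visited action at $s$. It *passes* at $s$ if
$$\max_aN_w(s,a)\ge\lambda k/3\quad\text{and}\quad\underline V_w(s)\le\tilde Q(s,\underline\pi_w(s))+\varepsilon.$$
4. If no source passes, set $\pi(s)=\arg\max_a\tilde Q(s,a)$. Otherwise *trust* one passing source and let $\pi(s)$ be its recommendation.
5. With $x=(s,\pi(s))$, set $\underline V(s)=\underline Q(x)$ and $\tilde V(s)=\min\{H,\tilde Q(x)+\frac1H(\tilde Q(x)-\underline Q(x))\}$.

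For $W>1$, the choice in step 4 is described in Sec. 5. It does not matter below whether the count test is strict.

**Condition 2.3.** $\mathrm{Alg}^{\rm Lo}$ plays deterministic policies. For each $k\ge2$, with probability at least $1-k^{-\alpha}$, every source satisfies $\rho_{w,k}\le C_1+\alpha C_2\log(Wk)$.

**Condition 2.4.** Let $L(k)=\log(B_2SAHWk^\alpha)$. For each $k$, with probability at least $1-k^{-\alpha}$, every pair of every task satisfies

$$
H\|\hat P^k(\cdot|x)-P(\cdot|x)\|_1\le b^k(x)\le B_1\sqrt{L(k)/N^k(x)}.\tag{3}
$$

We take $B_1\ge H$ and $B_2\ge3$, enlarging them if necessary. The bound (1) is stated for the bonus of [1, Ex. D.4], which has $B_1=\Theta(SH)$.

## 3 Lower Bound Results: The Correct Leading Factor

The proof of [1, Thm. D.16] integrates $B_1\sqrt{L/n}$ over those $n$ for which it exceeds a threshold $\theta$. It records the result as $O(B_1L/\theta)$, but the integral has order $B_1^2L/\theta$. The next two results show that no other argument can restore the printed factor. Let $\Psi=\sum_x1/g(x)$, summed over *all* pairs. The proofs are in Appx. A, and the upper bounds do not use them.

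**Theorem 3.1.** For each $S\ge3$ there is an instance with $H=W=1$, satisfying Assumptions 1–3 and Cond. 2.3, on which Alg. 1 with $b^k=B_1\sqrt{L(k)/N^k}$ has
$$\liminf_{K\to\infty}\ \mathrm{Regret}_K/\log K\ge B_1^2\Psi/12.$$

**Theorem 3.2.** For all $S\ge2$ and $H\ge3$ there is a finite family of single-source instances, satisfying Assumptions 1–3, with the following property. Any algorithm with $O(\log K)$ target regret on all of them has, on one of them,
$$\liminf_{K\to\infty}\ \mathrm{Regret}_K/\log K\ge H^2\Psi/500.$$

Thus (1) fails for the bonus used in [1]. When $H/S$ is large, it fails for every algorithm.

## 4 Robust Tiered RL with a Single Source Task

We first state the main result. Put
$$u_k=\frac2\Delta\big(C_1+\alpha C_2\log(Wk)\big)+2HL(k),$$
and let $k_0$ be the least positive integer such that

$$
\frac{6H}{\lambda k}\Big(B_1\sqrt{SkL(k)}+u_k\Big)\le\frac{\Delta}{4(H+1)}\qquad\text{for all }k>k_0.\tag{4}
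$$

For $\lambda\le1$, hiding logarithms of the parameters (including $B_2$),
$$k_0=\tilde O\Big(\frac{\alpha B_1^2SH^4}{\lambda^2\Delta^2}+\frac{(C_1+\alpha C_2)H^2}{\lambda\Delta^2}\Big).$$

**Theorem 4.1 (Single source).** Let $W=1$. Under Assumptions 1–3 and Conds. 2.3 and 2.4, Alg. 1 satisfies, for every $K$,

$$
\mathrm{Regret}_K\le2H(k_0+3)+(48B_1)^2\Bigg[\sum_{x\notin\mathcal C}\frac{L(K)}{g(x)}+\sum_{x\in\mathcal C^*}\frac{L\big(K\wedge\frac{\Lambda}{d^*(x)}\big)}{g(x)}\Bigg],
$$

where $\Lambda=O(\alpha B_1^2SAH^3/\Delta^2)$ does not depend on $K$.

Only the first sum is unbounded in $K$, so this is (1) with the corrected factor. As in [1], the remaining terms are polynomial in $1/\lambda$ and $1/\Delta$ and logarithmic in $1/d^*$.

**Corollary 4.2.** The bonus $b^k=2H\sqrt{L(k)/N^k}$ with $B_2=2^{S+1}$ satisfies Cond. 2.4 for every $W$. With this bonus and fixed $\alpha$, the bound (1) holds with $H^2$ in place of $SH$.

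By Thm. 3.2, the order $H^2$ is optimal.

**Key Insight for the Source.** The empirical transitions carry the visit counts of one layer exactly onto those of the next. The error $V_w^*-\underline V_w$ satisfies a one-step inequality under these same transitions. Weighted by the counts, the inequalities telescope. This bounds the error at any frequently visited state, with no need to ask how often its descendants were visited.

**Key Insight for the Target.** We charge the $n$-th visit to a pair $x$ about $(B_1\sqrt{L/n}-g(x))_+$. The charges total $O(B_1^2L(T_x)/g(x))$, where $T_x$ is the last episode in which $x$ is charged. A benefitable pair can be charged late only if the regret is already large, and $\mathbb ET_x$ turns out to be at most linear in the regret bound $\Phi$. We obtain an inequality of the form

$$
\Phi\le\text{const}+\text{(leading term)}+\text{const}\cdot\log\Phi,\tag{5}
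$$

and solving it finishes the proof. The details are in Appx. B.

**Comparison of Burn-in Terms.** The statement (1) leaves the additive constant unspecified. Its detailed version [1, Thm. D.16] obtains a burn-in time by substituting $\xi=\Delta/(4(H+1))$ into [1, Lem. D.11], but the displayed value omits the resulting powers of $H+1$. We do not claim that displayed value. With those powers restored, its first term matches that of $k_0$ and its second is $S$ times larger, up to logarithms.

## 5 Robust Tiered RL with Multiple Source Tasks

For $W>1$, step 4 uses the "Trust till Failure" rule of [1]. Suppose some source passes at $s$.

- If the source trusted at $s$ in episode $k-1$ passes again, keep it.
- If that source fails, trust a passing source that recommends $\pi^{k-1}(s)$, if there is one.
- In all other cases, choose a passing source uniformly.

For $x=(s,a)$, let $d_x=d^*(s)$ if this is positive. Otherwise let $d_x$ be the smallest positive value of $d^*$.

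**Theorem 5.1 (Multiple sources).** Let $W>1$. Under Assumptions 1–3 and Conds. 2.3 and 2.4, Alg. 1 satisfies, for every $K$,

$$
\mathrm{Regret}_K\le2H\Big(k_0+3+\frac3{\alpha-2}\Big)+(48B_1)^2\Bigg[\sum_{x\notin\mathcal C}\frac{L(K)}{g(x)}+\sum_{x\in\mathcal C}\frac{L\big(K\wedge\frac{\Lambda}{d_x}\big)}{g(x)}\Bigg].
$$

This is [1, Thm. 5.2] with the same correction. The number of sources enters only through logarithms.

**Proof Sketch.** After the last failure of the confidence events, the rule never abandons the optimal action at a transferable state $s$. Until it finds that action, each episode costs at least $\Delta d^*(s)$. The waiting time is therefore at most linear in the regret, and (5) applies again. The proof is in Appx. C.

## 6 Conclusion and Future Work

Both RL theorems of [1], with the leading factor corrected, follow from a telescoping sum and a self-bounding inequality. Two questions raised in [1] are left open here. One is whether optimal actions need to be unique, and the other is whether the factor $1/H$ in the similarity tolerance can be removed.

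## A Proofs for the Lower Bounds

Both constructions use $A=SH^2$ and $\Delta=1/(SH)$. Name two of the $S$ states $+$ and $-$. Away from the initial state $s_1\in\mathcal S_1$, the source and target coincide:

- Every action moves to the copy of the same state in the next layer.
- Action 1 pays $1/2$ at copies of $-$ and pays $1$ elsewhere. Other actions pay $0$.

At $s_1$, the target will have optimal action 1, and every other action will have gap $\Delta$. Counting the optimal pairs, the mistakes at $s_1$ and the remaining mistakes gives
$$\Psi\le SH\cdot\frac H\Delta+\frac A\Delta+2SAH=\frac{4A}\Delta.$$

**Proof of Theorem 3.1.** Let $H=1$. At $s_1$, the target pays $1/2$ for action 1 and $1/2-\Delta$ otherwise. The source pays $1$ for action 2 and $0$ otherwise, and $\mathrm{Alg}^{\rm Lo}$ plays optimally. The assumptions and Cond. 2.3 hold. A passing source recommends action 2, so the target plays action 1 only when it maximizes $\tilde Q$.

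If action 1 is played fewer than $K/2$ times, the regret is at least $\Delta K/2$. Otherwise, consider the last episode $k\in[K/2,K]$ in which it is played. For large $K$ its bonus is then at most $\Delta$, so $\tilde Q(s_1,a)\le1/2+\Delta<1$ for all $a$. Each $a\ne1$ therefore has bonus at most $2\Delta$, which means $N^k(s_1,a)\ge B_1^2L(K/2)/(4\Delta^2)$. Since $L(k)\ge2\log k$, the limit inferior is at least $(A-1)B_1^2/(2\Delta)\ge B_1^2\Psi/12$. ∎

**Proof of Theorem 3.2.** At $s_1$, action $a$ pays nothing. It leads to $+$ with probability $p_a$ and to $-$ otherwise. The optimal values of these two states differ by $(H-1)/2$. Put $\eta=2\Delta/(H-1)\le1/6$.

The source has $p_2=1$ and all other $p_a=0$. The target $M_1$ has $p_1=1/2$ and all other $p_a=1/2-\eta$. For $a\ge2$, the target $M_a$ is obtained from $M_1$ by raising $p_a$ to $1/2+\eta$. All these instances satisfy the assumptions and have minimal gap $\Delta$.

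Let $n_a$ count the plays of $a$ at $s_1$ in the target. By the chain rule, the KL divergence from the law of the whole history under $M_1$ to that under $M_a$ is
$$\mathbb E_1[n_a]\cdot2\eta\log\frac{1+2\eta}{1-2\eta}\le12\eta^2\,\mathbb E_1[n_a].$$
The Bretagnolle–Huber inequality [11, Thm. 14.2] states that $\mathbb P(E)+\mathbb P'(E^c)\ge\frac12e^{-\mathrm{KL}(\mathbb P,\mathbb P')}$. With $E=\{n_a>K/2\}$ it gives
$$\mathrm{Regret}_K(M_1)+\mathrm{Regret}_K(M_a)\ge\frac{\Delta K}4\exp\big(-12\eta^2\,\mathbb E_1[n_a]\big).$$
The left side is $O(\log K)$, so $\mathbb E_1[n_a]\ge(1-o(1))\log K/(12\eta^2)$. On $M_1$ the limit inferior is therefore at least
$$\frac{(A-1)\Delta}{12\eta^2}=\frac{(A-1)(H-1)^2}{48\Delta}\ge\frac{H^2\Psi}{500}.\qquad∎$$

## B Proofs for RL with a Single Source Task

Lemmas B.1–B.4 hold for every $W$. We ignore null events throughout.

### B.1 A Basic Lemma

**Lemma B.1.** In any task, every deterministic policy $\pi$ satisfies

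$$
d^\pi(x)\ge d^*(x)-\mathrm{reg}(\pi)/\Delta.\tag{6}
$$

Suppose the task is played with adaptively chosen deterministic policies, and let $m^k$ count the mistakes before episode $k$. There are random variables $Y,Y_x\ge0$, each exceeding $y$ with probability at most $e^{-y}$, such that for all $k$ simultaneously,

$$
m^k\le\frac{2\rho_k}\Delta+HY,\qquad\frac{k\,d^*(x)}2\le N^k(x)+1+\frac{\rho_k}{2\Delta}+Y_x.\tag{7}
$$

*Proof.* By (2), $\pi$ makes at most $\mathrm{reg}(\pi)/\Delta$ mistakes in expectation. Run $\pi$ and $\pi^*$ with the same randomness. Their trajectories coincide unless $\pi$ makes a mistake, which proves (6).

Let $X_j\in[0,1]$ be adapted, with conditional means $p_j$. By convexity, the conditional means of $e^{X_j}$ and $e^{-X_j}$ are at most $1+2p_j$ and $1-p_j/2$. Hence the exponentials of
$$\sum_{j\le k}(X_j-2p_j)\qquad\text{and}\qquad\sum_{j\le k}(p_j/2-X_j)$$
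are nonnegative supermartingales starting at 1. Ville's inequality says that such a process ever exceeds $e^y$ with probability at most $e^{-y}$.

Let $Y$ be the supremum over $k\ge0$ of the first sum, with $HX_j$ the number of mistakes in episode $j$. Let $Y_x$ be the supremum of the second sum, with $X_j$ the indicator that episode $j$ visits $x$. The first paragraph bounds $p_j$ in both cases, and (7) follows. ∎

Call episode $k$ *good* if $k>k_0$, the bounds (3) hold, and

$$
m_w^k\le u_k,\qquad N_w^k(x)\ge k\,d_w^*(x)/2-u_k\qquad\text{for all }w,x.\tag{8}
$$

Otherwise call it *bad*. This is determined before the episode is played.

By (7), the bounds (8) hold when the event of Cond. 2.3 holds and all $W(SAH+1)$ source variables $Y,Y_x$ are at most $L(k)$. The latter fails with probability at most $W(SAH+1)e^{-L(k)}\le k^{-\alpha}$. Therefore

$$
\Pr(k\text{ is bad})\le3k^{-\alpha}\qquad(k>k_0).\tag{9}
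$$

In particular, the expected number of bad episodes is at most $\bar k:=k_0+3$.

We will use two facts about a good episode. By (4), $u_k<\lambda k/6$. By (3), $|(\hat P-P)f|\le b$ in every task, for every $f$ with values in $[0,H]$.

### B.2 Analysis of $\mathrm{Alg}^{\rm Lo}$

**Lemma B.2 (Frequent advice is accurate).** In a good episode, $\underline V_w\le V_w^*$. If moreover $N_w(s,a)\ge\lambda k/3$, then
$$d_w^*(s)>0,\qquad a=\underline\pi_w(s)=\pi_w^*(s),\qquad V_w^*(s)-\underline V_w(s)\le\frac\Delta{4(H+1)}.$$

*Proof.* We drop the subscript $w$. Since $\underline Q\le r+P\underline V$, backward induction gives $\underline Q\le Q^*$. Hence $f=V^*-\underline V$ takes values in $[0,H]$.

Since $N(s,a)>u_k\ge m^k$, some episode without mistakes visited $(s,a)$. Thus $a=\pi^*(s)$ and $d^*(s)>0$.

Consider any visited pair $x=(s',a')$. If $a'$ is optimal, then
$$f(s')\le Q^*(x)-\underline Q(x)\le b(x)+(P-\hat P)V^*(x)+\hat Pf(x)\le2b(x)+\hat Pf(x).$$
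If $x$ is a mistake, then trivially $f(s')\le H+\hat Pf(x)$.

Multiply each inequality by $N(x)$, and sum over the layer of $s$ and all later layers. Write $N(s')$ for the number of visits to $s'$. The data consist of whole trajectories, so $\sum_xN(x)\hat P(s''|x)=N(s'')$, where $x$ ranges over the layer before $s''$. The terms in $f$ telescope, leaving only those in the layer of $s$. As $f\ge0$,
$$N(s)f(s)\le Hm^k+2\sum_{x\text{ optimal, visited}}N(x)b(x)\le Hu_k+2B_1H\sqrt{SkL(k)}.$$
The last step uses (3) and Cauchy–Schwarz, since there are $SH$ optimal pairs and their counts total at most $Hk$.

Dividing by $N(s)\ge\lambda k/3$ and using (4) gives the bound on $f(s)$. Finally, $Q^*(s,\underline\pi(s))\ge\underline V(s)>V^*(s)-\Delta$, so $\underline\pi(s)$ is optimal. ∎

### B.3 Analysis of Regret on $M_{\rm Hi}$

**Lemma B.3 (Optimism).** In a good episode, $\underline V\le V^\pi\le V^*\le\tilde V$. If $s$ is transferable from $w$, then $w$ passes at $s$ and recommends $\pi^*(s)$.

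*Proof.* We use backward induction. The claim for the next layer gives $\underline Q\le Q^\pi\le Q^*\le\tilde Q$ on the current layer. Let $x=(s,\pi(s))$. Then $\underline V(s)\le V^\pi(s)$ and $\tilde V(s)\ge\tilde Q(x)$. If $\pi(s)$ is optimal or maximizes $\tilde Q(s,\cdot)$, then $\tilde Q(x)\ge V^*(s)$, as required.

Otherwise, $x$ is a mistake recommended by a passing source $w$. Lem. B.2 shows that $\pi(s)=\underline\pi_w(s)$ and that Assumption 2 applies at $s$. Hence
$$\tilde Q(x)\ge\underline V_w(s)-\varepsilon\ge V_w^*(s)-\frac\Delta{2(H+1)}\ge V^*(s)-\frac\Delta{H+1}.$$
Also $\underline Q(x)\le V^*(s)-\Delta$. Together these give $(1+\frac1H)\tilde Q(x)-\frac1H\underline Q(x)\ge V^*(s)$, which completes the induction.

Now let $s$ be transferable from $w$. By (8), $N_w(s,\pi^*(s))>\lambda k/3$. By Lem. B.2, the recommendation of $w$ and $\underline\pi_w(s)$ both equal $\pi^*(s)$. The source passes because
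$$\underline V_w(s)\le V_w^*(s)\le V^*(s)+\varepsilon\le\tilde Q(s,\pi^*(s))+\varepsilon.\qquad∎$$

**Lemma B.4 (One episode).** In a good episode $k$,
$$\mathrm{reg}(\pi^k)\le\mathbb E_{\pi^k}\sum_{h=1}^Hc^k(x_h),\qquad c^k(x):=\Bigg(24B_1\sqrt{\frac{L(k)}{N^k(x)+1}}-\frac{g(x)}2\Bigg)_+.$$

*Proof.* Let $D=\tilde V-\underline V$, so that $0\le V^*-V^\pi\le D\le H$. We have $\tilde Q-\underline Q\le2b+\hat PD\le3b+PD$, and also $\tilde Q-\underline Q\le H$. For $x=(s,\pi(s))$, step 5 therefore gives
$$D(s)\le\Big(1+\frac1H\Big)\Big(\min\{H,3b(x)\}+PD(x)\Big).$$
Put $\omega(x)=12B_1\sqrt{L(k)/(N(x)+1)}$. Then $e\min\{H,3b\}\le\omega$. This follows from (3) and $3\sqrt2\,e<12$ when $N\ge1$, and from $B_1\ge H$ when $N=0$. Unrolling the recursion and using $(1+1/H)^H\le e$, we get
$$D(s)\le\mathbb E_\pi\Big[\sum_{i\ge h}\omega(x_i)\,\Big|\,s_h=s\Big].$$

Let $\tau$ be the step of the first mistake, or $H+1$ if there is none. Since $\pi$ is deterministic, $\tau$ is a stopping time for the sequence of states. By (2) and the Markov property,
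$$\mathrm{reg}(\pi)=\mathbb E_\pi(V^*-V^\pi)(s_\tau)\le\mathbb E_\pi\sum_{h\ge\tau}\omega(x_h).$$
On the other hand, $g\le\mathrm{gap}+\Delta/H$, so
$$\mathbb E_\pi\sum_{h\ge\tau}g(x_h)\le\mathrm{reg}(\pi)+\Delta\Pr\nolimits_\pi(\tau\le H)\le2\,\mathrm{reg}(\pi).$$
Thus $\mathrm{reg}(\pi)=2\,\mathrm{reg}(\pi)-\mathrm{reg}(\pi)\le\mathbb E_\pi\sum_{h\ge\tau}(2\omega-g/2)(x_h)$. Taking positive parts proves the lemma. ∎

**Proof of Theorem 4.1.**

*Step 1: sum the charges.* Charge $c^k(x)$ to $x$ whenever a good episode $k\le K$ visits it. By Lem. B.4, $\mathrm{Regret}_K$ is at most $H\bar k$ plus the expected total charge.

Let $T_x\le K$ be the last episode in which $x$ receives a positive charge, with $T_x=1$ if there is none. Put
$$t_x=\mathbb ET_x,\qquad\gamma_x=\frac{(48B_1)^2}{2g(x)}.$$
Successive visits to $x$ have $N^k(x)+1=1,2,\dots$, and $\sum_{n\le m}n^{-1/2}\le2\sqrt m$. So the total charge to $x$ is at most
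$$\max_{m\ge0}\Big(48B_1\sqrt{L(T_x)\,m}-\frac{g(x)\,m}2\Big)\le\gamma_xL(T_x).$$
By Jensen's inequality, its mean is at most $\gamma_xL(t_x)$.

When $W=1$, Lem. B.3 shows that a good episode makes no mistake at a transferable state. Blocked pairs are then never charged, and

$$
\mathrm{Regret}_K\le\Phi:=H\bar k+\sum_{x\notin\mathcal C}\gamma_xL(K)+\sum_{x\in\mathcal C^*}\gamma_xL(t_x).\tag{10}
$$

*Step 2: bound $t_x$ by $\Phi$.* Let $x\in\mathcal C^*$, so that $d_x=d^*(x)$. A positive charge in episode $T_x$ implies
$$N^{T_x}(x)+1\le\frac{2\gamma_xL(T_x)}{g(x)}=\frac{2H}\Delta\,\gamma_xL(T_x).$$
This also holds if $x$ is never charged, since the left side is then 1.

The bound (7) holds for all $k$ at once, so we may use it at $k=T_x$. Take expectations, using $\rho_{T_x}\le\rho_K$, $\mathbb EY_x\le1$ and $\Phi\ge4$:
$$\frac{t_xd_x}2\le\frac{2H}\Delta\,\gamma_xL(t_x)+\frac{\mathrm{Regret}_K}{2\Delta}+1\le\frac{3H\Phi}\Delta.$$
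That is,

$$
t_x\le\frac{6H\Phi}{\Delta d_x}.\tag{11}
$$

*Step 3: solve for $\Phi$.* Let $\Gamma=2\alpha\sum_x\gamma_x$, summed over all pairs, and let $\Lambda=6H\Gamma/\Delta$. Since $g\ge\Delta/H$, we have $\Lambda=O(\alpha B_1^2SAH^3/\Delta^2)$.

Inequality (11) reads $t_x\le(\Lambda/d_x)(\Phi/\Gamma)$. Also $t_x\le K$, and $L(yz)=L(y)+\alpha\log z\le L(y)+\alpha z$. Hence
$$L(t_x)\le L\Big(K\wedge\frac\Lambda{d_x}\Big)+\frac{\alpha\Phi}\Gamma.$$
Substitute this into (10). The terms $\gamma_x\alpha\Phi/\Gamma$ add up to at most $\Phi/2$. Since $\Phi$ is finite, moving them to the left gives
$$\Phi\le2H\bar k+2\sum_{x\notin\mathcal C}\gamma_xL(K)+2\sum_{x\in\mathcal C^*}\gamma_xL\Big(K\wedge\frac\Lambda{d_x}\Big).\qquad∎$$

**Proof of Corollary 4.2.** Let $\hat p$ be the empirical law of $n$ independent samples from a law $p$ on $S$ points. Since $\|\hat p-p\|_1=2\max_U(\hat p(U)-p(U))$, Hoeffding's inequality gives $\Pr(\|\hat p-p\|_1\ge t)\le2^Se^{-nt^2/2}$, as in [12].

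Take $t=2\sqrt{L(k)/n}$ and a union bound over tasks, pairs and $1\le n\le k$. Unvisited pairs have infinite bonus and satisfy (3) trivially. So (3) fails with probability at most
$$(W+1)SAHk\cdot2^Se^{-2L(k)}\le\frac1{SAHWk^\alpha}.$$
This is the confidence level used in [1], and it implies Cond. 2.4. Now apply Thm. 4.1 with $B_1=2H$. The part of $L(K)$ that comes from $B_2$ does not depend on $K$. ∎

## C Proofs for RL with Multiple Source Tasks

**Lemma C.1 (A correct action is retained).** Let $s$ be transferable, and let episodes $k-1$ and $k$ be good. If $\pi^{k-1}(s)=\pi^*(s)$, then $\pi^k(s)=\pi^*(s)$.

*Proof.* By Lem. B.3, in both episodes some source passes at $s$ and recommends $\pi^*(s)$. In particular, some source $w$ was trusted in episode $k-1$, and Lem. B.2 gives $\pi_w^*(s)=\pi^{k-1}(s)$. If $w$ passes again, it is kept, and by Lem. B.2 it recommends the same action. If it fails, the second case of the selection rule applies and keeps that action. ∎

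**Proof of Theorem 5.1.** Let $\kappa\ge1$ be the last bad episode. By (9),
$$\mathbb E\kappa\le k_0+\sum_{k>k_0}3k^{1-\alpha}\le k_0+\frac3{\alpha-2}.$$
Enlarge $\bar k$ to $k_0+3+3/(\alpha-2)$. Blocked pairs may now be charged, so Step 1 gives (10) with its last sum taken over $\mathcal C$. Step 2 is unchanged for $x\in\mathcal C^*$. It remains to prove (11) for a blocked pair $x$.

Suppose $T_x>\kappa$. Episode $T_x$ visits $x$, so it makes a mistake at some transferable state $s$. We can choose $s$ with $d^*(s)\ge d_x$. Indeed, if the state of $x$ has positive $d^*$, it can be reached without mistakes, so $x$ itself is such a mistake. Otherwise $d_x$ is the smallest positive value of $d^*$, and every transferable state has $d^*>0$.

By Lem. C.1, $\pi^j(s)\ne\pi^*(s)$ for every $j$ with $\kappa<j\le T_x$. Applying (6) to the pair $(s,\pi^*(s))$ shows that each of these episodes has regret at least $\Delta d_x$. Therefore
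$$T_x\le\kappa+\frac{\rho_K}{\Delta d_x},$$
and this is trivially true when $T_x\le\kappa$ as well. Taking expectations,
$$t_x\le\bar k+\frac\Phi{\Delta d_x}\le\frac{6H\Phi}{\Delta d_x}.$$
So (11) holds on all of $\mathcal C$, and Step 3 gives the theorem. ∎
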